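# THE NUMBER OF MODES CREATED BY WRAPPED CAUCHY KERNEL SMOOTHING ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a circular kernel density estimator can have more modes than the true density. We determine how many it can have in the worst case, up to absolute constant factors. For the wrapped Cauchy (WC) kernel with concentration $\rho=e^{-h}$, the maximum over unimodal densities has order $\sqrt{1-\rho}\,e^{\pi^2/(4h)}$. Over densities with at most $k\ge2$ modes it has order $k\,e^{\pi^2/(2h)}$. For the von Mises (VM) kernel with concentration $\kappa$, the order is only $k+\kappa$. The WC results also give the worst case, over samples of all sizes, when the concentration of a WC estimate is multiplied by $\rho$. The extremal densities depend on the concentration parameter.

*Key Words and Phrases:* Circular data, Number of modes, Reproductive property, von Mises kernel, Wrapped Cauchy kernel.

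## 1. Introduction

Density estimates for circular data are often read by counting their modes. Tsuruta and Sagae (2017) compared the wrapped Cauchy (WC) kernel with the von Mises (VM) kernel in mean integrated squared error. They stressed that the WC kernel is reproductive and heavy tailed, and their simulations favoured it for some multimodal densities. This suggests a question about shape. If the true density has $k$ modes, how many modes can the mean of the estimator have? Since the WC kernel is reproductive, this also asks how many modes a WC estimate can gain when it is smoothed further.

On the line, the normal kernel never creates modes (Silverman (1981)), while other common kernels do (Hall et al. (2004)). Only log-concave kernels always preserve unimodality (Ibragimov (1956)), and the convolution of two unimodal laws can have any number of modes (Sato (1993)). A mixture of $n$ Cauchy densities has at most $n$ modes (Duan (2026), Oliveira (2026)), but this bound does not involve the shape of the density being smoothed.

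On the circle, Huckemann et al. (2016) characterized the wrapped normal kernels as the only sufficiently regular symmetric semigroup that never creates modes. They also gave an example in which the VM kernel turns two modes into three. The WC kernel is the Poisson kernel (see Chaubey (2018)), so the work of Goodman and Saff (1979) and Ruscheweyh and Salinas (1989) applies to it. It shows that the WC kernel preserves unimodality exactly when $\rho\le\sqrt2-1$. These results decide whether modes can be created. We know of no earlier determination of how many can be created by either kernel.

We find the order of the worst case for every $k$ and every concentration. It is linear in $\kappa$ for the VM kernel and exponential in $1/(1-\rho)$ for the WC kernel. The WC exponent doubles between one mode and two, and it does not change after that.

## 2. Modes of a circular kernel density estimator

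### 2.1. Definition

**Definition 1** *(Kernels and estimator)*
For $0<\rho<1$ and $\kappa>0$, the WC and VM kernels are
$$K_\rho(\theta)=\frac1{2\pi}\frac{1-\rho^2}{1+\rho^2-2\rho\cos\theta},\qquad K^{\rm VM}_\kappa(\theta)=\frac{e^{\kappa\cos\theta}}{2\pi I_0(\kappa)}.$$
The WC estimator is $\hat f_\rho(\theta)=n^{-1}\sum_{i=1}^nK_\rho(\theta-\Theta_i)$.

The trigonometric moments of the kernels are $\rho^{|j|}$ and $I_j(\kappa)/I_0(\kappa)$. The reproductive property is $K_\rho*K_{\rho'}=K_{\rho\rho'}$. For a random sample from $f$, the mean of $\hat f_\rho$ is $K_\rho*f$.

**Definition 2** *(Number of modes)*
For a continuously differentiable periodic function $f$, let $\operatorname{mod}(f)$ be half the number of cyclic sign changes of $f'$.

For a nonconstant analytic function, this is the number of local maxima.

**Definition 3** *(Worst case)*
Taking suprema over continuously differentiable densities $f$ with $\operatorname{mod}(f)\le k$, put
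$$M_{\rm WC}(k,\rho)=\sup_f\operatorname{mod}(K_\rho*f),\qquad M_{\rm VM}(k,\kappa)=\sup_f\operatorname{mod}(K^{\rm VM}_\kappa*f).$$

We write $x\asymp y$ if $cy\le x\le Cy$ for absolute positive constants $c,C$.

### 2.2. Theoretical properties

The density $(1+\cos k\theta)/(2\pi)$ shows that both suprema are at least $k$. For the wrapped normal kernel the corresponding supremum equals $k$ (Huckemann et al. (2016)). The VM kernel resembles the wrapped normal kernel for large $\kappa$, yet its worst case is unbounded.

**Theorem 1** *(VM kernel)*
*For all $k\ge1$ and $\kappa>0$,*
$$M_{\rm VM}(k,\kappa)\asymp k+\kappa. \tag{1}$$

The proof is in Appendix-E.

## 3. Modes created by the wrapped Cauchy kernel

Throughout, $h=\log(1/\rho)$. As $\rho\to1$, this is asymptotically half the bandwidth $1-\rho^2$ of Tsuruta and Sagae (2017).

**Theorem 2** *(Multimodal densities)*
*For all $k\ge2$ and $0<\rho<1$,*
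$$M_{\rm WC}(k,\rho)\asymp k\exp\Big(\frac{\pi^2}{2h}\Big). \tag{2}$$

The proof is in Appendix-B.

**Theorem 3** *(Unimodal densities)*
*For all $0<\rho<1$,*
$$M_{\rm WC}(1,\rho)\asymp\sqrt{1-\rho}\,\exp\Big(\frac{\pi^2}{4h}\Big). \tag{3}$$

The upper bound is proved in Appendix-C and the lower bound in Appendix-D.

The reproductive property turns these theorems into statements about the estimator itself.

**Corollary 1** *(Further smoothing of an estimate)*
*Let $k\ge1$ and $0<\rho_2<\rho_1<1$. Over all sample sizes and all samples with $\operatorname{mod}(\hat f_{\rho_1})\le k$, the maximum of $\operatorname{mod}(\hat f_{\rho_2})$ is exactly $M_{\rm WC}(k,\rho_2/\rho_1)$.*

The proof is in Appendix-F. In particular, the number of modes that further smoothing can give to a unimodal estimate tends to infinity as the amount of further smoothing tends to zero.

The exponents have the following informal explanation. The function $K_\rho*f$ is holomorphic in the strip $|\operatorname{Im}z|<h$. Such a function can oscillate about $e^{\pi\ell/(4h)}$ times in the middle of an arc of length $\ell$, provided that it is almost constant along the arc. With two modes, the arc can have length $2\pi-O(h)$. With one mode, its greatest length is $\pi-(2h/\pi)\log(1/h)+O(h)$. The logarithmic term produces the factor $\sqrt{1-\rho}$.

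## 4. Conclusion

In the worst case, the WC kernel creates exponentially many modes and the VM kernel creates linearly many. Tsuruta and Sagae (2017) take $1-\rho$ of order $n^{-1/3}$ and $\kappa$ of order $n^{2/5}$. For these choices and fixed $k$, $\log M_{\rm WC}$ has order $n^{1/3}$, whereas $M_{\rm VM}$ itself has order $n^{2/5}$. Corollary 1 also shows that unimodality of a WC estimate at one bandwidth gives no fixed bound on its number of modes at larger bandwidths.

These are worst-case results. The extremal densities change with the concentration, and the new modes in our constructions are extremely shallow. We have not determined the best constants in (1)–(3), or the sample size needed in Corollary 1.

## 5. Appendix

### 5.1. Appendix-A

The constants $c,C$ and those in $O(\cdot)$ are absolute and may change from line to line. "Small $h$" means $h$ below an absolute constant. Integrals of periodic functions without limits are over one period. Put
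$$K=K_\rho,\quad\lambda=\frac\pi{2h},\quad L=\log\frac1h,\quad S=\{|\operatorname{Im}z|<h\},$$
$$\|t\|=\operatorname{dist}(t,2\pi\mathbb Z),\qquad\langle t\rangle=1+\|t\|/h.$$
Adding a constant to $f$, or multiplying it by a positive one, changes no count of modes. We may therefore use arbitrary real periodic functions instead of densities.

The kernel decreases in $\|t\|$ and satisfies
$$K(t)=\sum_{j\in\mathbb Z}\frac{h}{\pi\{h^2+(t-2\pi j)^2\}}. \tag{4}$$
For $h\le1$ this gives
$$K(t)\asymp\frac1{h\langle t\rangle^2},\qquad|K'(t)|\le\frac{CK(t)}{h\langle t\rangle},\qquad\int K(t)\|t\|^{1/2}dt\le Ch^{1/2}. \tag{5}$$

Let $U$ be periodic, real on $\mathbb R$, holomorphic in $S$ and continuous on $\bar S$. Comparing Fourier coefficients shows that
$$U^\sharp(\theta):=U(\theta+ih)+U(\theta-ih)-K*U(\theta)\quad\text{satisfies}\quad K*U^\sharp=U. \tag{6}$$

The function $\tanh(\lambda z/2)$ maps $S$ conformally onto the unit disc. Its square $T(z)$ satisfies
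$$|T|\le1\ \text{on }\bar S,\qquad|1-T(z)|\le Ce^{-\lambda|\operatorname{Re}z|}\ \text{for }|\operatorname{Im}z|\le3h/2. \tag{7}$$

The first lemma uses a classical idea: few sign changes on the boundary lead to functions with positive real part (compare Robertson (1936)).

**Lemma 1** *(Regular functions)*
*A nonconstant $f$ with $\operatorname{mod}(f)\le k$ is a uniform limit of smooth functions, called regular, with two properties:*

*(a) there are at most $2k$ critical points, all nondegenerate;*

*(b) the holomorphic function $g$ in the unit disc with $g(0)=0$ and $\operatorname{Im}g(e^{it})=f'(t)$ has no zero on the unit circle.*

*For regular $f$ we have $g=Bq^{5k}$, where $B$ is a Blaschke product of degree between $1$ and $k$, and $\operatorname{Re}q>0$.*

PROOF. Choose a trigonometric polynomial $P$ with at most $2k$ zeros, all simple, such that $Pf'\ge0$. Approximate $f'$ in $L^1$ by $Pp$ with $p$ smooth and positive. A small increase of $p$ on a suitable arc makes the mean zero, and integration gives (a). Replacing $g$ by $g+\varepsilon z$ gives (b) for almost every small complex $\varepsilon$, and preserves (a).

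A continuous argument of $g(e^{it})$ lies in $\pi\mathbb Z$ at most $2k$ times per period. Hence $g$ has at most $k$ zeros in the disc, and the oscillation of this argument over a period is less than $(2k+1)\pi$. Let $B$ be the Blaschke product of the zeros. Then $\arg(g/B)$ has oscillation less than $5k\pi$ on the circle, and so in the disc. Multiply $B$ by a unimodular constant and take a $5k$-th root. ∎

Strict sign changes survive small uniform perturbations. It is therefore enough to prove upper bounds for regular $f$.

**Lemma 2** *(Splitting a zero)*
*Let a real analytic $U$ vanish to order at least $2N$ at $x$. There are trigonometric polynomials $P_\varepsilon\to0$ of fixed degree such that $U+P_\varepsilon$ alternates in sign at $2N$ points tending to $x$.*

PROOF. Take $P_\varepsilon(\theta)=\sqrt\varepsilon\prod_{j=1}^{2N-1}\sin(\theta-x-j\varepsilon)$. At the points $x+(j-\frac12)\varepsilon$, $1\le j\le2N$, it alternates in sign and has order $\varepsilon^{2N-1/2}$. There $U$ has order at most $\varepsilon^{2N}$. ∎

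**Lemma 3** *(Blaschke's inequality in a strip)*
*Let $G$ be holomorphic in $S$ with $|G|\le Me^u$, where $u$ is harmonic. If $x_j$ are distinct real zeros of $G$, then for real $x$,*
$$|G(x)|\le M\exp\Big\{u(x)-2\sum_je^{-\lambda|x-x_j|}\Big\}. \tag{8}$$

PROOF. Divide $G$ by a holomorphic function of modulus $Me^u$. By the Schwarz lemma, the quotient remains bounded by $1$ after division by the factors $\tanh(\lambda(z-x_j)/2)$. Now use $\tanh(s/2)\le\exp(-2e^{-s})$ for $s\ge0$. ∎

### 5.2. Appendix-B

PROOF OF THEOREM 2.

*Upper bound.* This part holds for every $k\ge1$. Let $f$ be regular and put $F=(K*f)'$. Then
$$F(z)=\frac1{2i}\Big\{g(\rho e^{iz})-\overline{g(\rho e^{i\bar z})}\Big\},\qquad z\in S.$$

Divide the circle into equal arcs whose length is comparable to, and at most, $\min(h,1)$. The Schwarz–Pick inequality gives $|\partial_\theta\log|q(\rho e^{i\theta})||\le1/\sinh h$. Thus $|q|$ changes by a factor of at most $e$ on each arc.

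For $\zeta=\rho e^{i\theta}$ and $|w|<1$, we have $|1-\bar w\zeta|\le1-\rho^2+|\zeta-w|$ and $|\zeta-w|\ge c\rho\|\theta-\arg w\|$. Hence
$$\log\Big|\frac{1-\bar w\zeta}{\zeta-w}\Big|\le\log\Big(1+\frac{C\sinh h}{\|\theta-\arg w\|}\Big).$$
The average of the right side over an arc is at most $C(1+h)$. By Jensen's inequality, the average of $|B|^2$ over each arc is at least $e^{-Ck(1+h)}$. Since $g(0)=0$,
$$2\int F^2=\int|g(\rho e^{i\theta})|^2d\theta\ge e^{-Ck(1+h)}\int|q(\rho e^{i\theta})|^{10k}d\theta.$$
So there is a real $x$ with $|F(x)|\ge e^{-Ck(1+h)}q_0^{5k}$, where $q_0=|q(\rho e^{ix})|$.

We also have $|F|\le q_0^{5k}e^u$ in $S$, with the harmonic function
$$u(z)=5k\log|1+q(\rho e^{iz})/q_0|+5k\log|1+q(\rho e^{i\bar z})/q_0|.$$
Here $u(x)\le5k\log4$. Lemma 3 gives $\sum_je^{-\lambda|x-x_j|}\le Ck(1+h)$ over all real zeros of $F$. The periodic copies of one zero contribute at least $\sum_{j\ge1}e^{-j\lambda\pi}$. The number of zeros in a period is therefore at most
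$$Ck(1+h)(e^{\lambda\pi}-1)\le Cke^{\lambda\pi}=Cke^{\pi^2/(2h)}. \tag{9}$$

*Lower bound: the construction.* Since $M_{\rm WC}\ge k$, we may assume that $h$ is small. Put
$$b(z)=\prod_{j\in\mathbb Z}T(z-\pi-2\pi j),\qquad N=\lceil\tau e^{\lambda\pi}\rceil,$$
where $\tau\ge e^{-\lambda\pi}$ is chosen below. The function $b$ is periodic, is nonnegative on $\mathbb R$, has a double zero at $\pi$, and satisfies $|b|\le1$ on $\bar S$.

Write $z=h\zeta$ and $\zeta=x+iy$. By (7) and Cauchy's estimate,
$$N|b-1|\le C\tau e^{\pi|x|/2}\quad(|y|\le\tfrac32),\qquad|\partial_\zeta^r b^N|\le C(1+\tau e^{\pi|x|/2})^r\quad(|y|\le1,\ r\le2). \tag{10}$$

For a profile $\Phi$ that is positive on $\mathbb R$, define
$$U(z)=b(z)^N\sum_j\Phi\Big(\frac{z-2\pi j}h\Big),\qquad f=U^\sharp,$$
and write $\tilde U(\zeta)=U(h\zeta)$ and $\tilde f(\zeta)=f(h\zeta)$. The function $K*f=U$ vanishes to order $2N$ at $\pi$. By Lemma 2 and Rolle's theorem, adding an arbitrarily small trigonometric polynomial of fixed degree to $f$ gives $\operatorname{mod}(K*f)\ge N$. It remains to bound $\operatorname{mod}(f)$ in a way that survives this perturbation.

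By (4), $K''(t)\ge ch^{-3}\langle t\rangle^{-4}$ for $\|t\|\ge h$, and $|K''|\le Ch^{-3}$ everywhere. Since $U\ge0$, (6) gives, for $3\le|x|\le\pi/h$,
$$\tilde f''(x)\le2|\tilde U''(x+i)|+C\max_{|x'-x|\le1}\tilde U(x')-c|x|^{-4}\min_{|x'|\le1}\tilde U(x'). \tag{11}$$

*Two modes.* For $0<\delta\le1$, take $\tau=\delta^2$ and $\Phi(\zeta)=\Phi_0(\zeta)(1+\delta\cosh\zeta)^{-4}$, where
$$\Phi_0(\zeta)=\frac{1680}{(\zeta^2+4)(\zeta^2+9)(\zeta^2+16)}=\frac{28}{\zeta^2+4}-\frac{48}{\zeta^2+9}+\frac{20}{\zeta^2+16}.$$
For $|y|\le3/2$ we have $|\Phi|\le C(1+|x|)^{-6}(1+\delta e^{|x|})^{-4}$. By (10), the first two terms in (11) are $O(|x|^{-6})$ and the minimum is at least $c$. Hence $\tilde f''<0$ for $X\le|x|\le\pi/h$, where $X$ does not depend on $\delta$ or $h$.

On the line, the operation (6) with $h=1$ sends $a/(x^2+a^2)$ to $(a-1)/(x^2+(a-1)^2)$. As $\delta,h\to0$, (10) and dominated convergence therefore show that $\tilde f$ converges in $C^2$ on bounded intervals to
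$$f_0(x)=\frac{14}{x^2+1}-\frac{32}{x^2+4}+\frac{15}{x^2+9}.$$
With $v=1/(x^2+4)$,
$$f_0'(x)=2xv^2\Big\{32-\frac{14}{(1-3v)^2}-\frac{15}{(1+5v)^2}\Big\}.$$
The expression in braces is strictly concave on $[0,1/4]$, positive at $0$ and negative at $1/4$. Thus $f_0'$ has exactly three zeros, all simple.

Enlarge $X$ to contain them, fix a small $\delta$, and let $h$ be small. Then $\tilde f'$ has three simple zeros in $[-X,X]$. It has at most one zero, also simple, on the rest of the circle. So $\operatorname{mod}(f)\le2$, also after the perturbation, and $M_{\rm WC}(2,\rho)\ge\delta^2e^{\lambda\pi}$.

*Many modes.* Take an integer $m\ge8$, $\tau=m$ and $\Phi=\operatorname{sech}^m$. For $|y|\le3/2$ we have $|\Phi|\le(Ce^{-|x|})^m$. By (10) and (11), there is an absolute $X$ such that
$$\tilde f''(x)\le C^me^{-m|x|/2}-C^{-m}|x|^{-4}\le-\tfrac12C^{-m}|x|^{-4},\qquad X\le|x|\le\pi/h.$$
By (6) and (10), $\tilde f''$ is holomorphic and bounded by $e^{Cm}$ on the rectangle $|x|\le X+1$, $|y|\le1/4$. Moreover $|\tilde f''(X)|\ge e^{-Cm}$. Jensen's formula on this fixed rectangle allows at most $Cm$ zeros in $[-X,X]$.

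These bounds survive the perturbation. Hence $\operatorname{mod}(f)\le C_1m$ for an absolute $C_1$, while $\operatorname{mod}(K*f)\ge me^{\lambda\pi}$. For $k\ge8C_1$, take $m=\lfloor k/C_1\rfloor$. For $2\le k<8C_1$, use the example with two modes. ∎

### 5.3. Appendix-C

PROOF OF THEOREM 3 (UPPER BOUND). By (9) and $M_{\rm WC}\ge1$, both bounds in (3) need proof only for small $h$.

*Reduction to a linear problem.* Let $\psi$ be a function on $\mathbb R$ such that $\psi(t)-t$ is periodic, and put
$$\Psi(\theta)=\theta+\int K(\theta-t)\{\psi(t)-t\}\,dt.$$
For smooth $\psi$, let $G$ be holomorphic in the disc with $\operatorname{Im}G(e^{it})=\psi(t)-t$, and let $g=ze^G$. Since $g(0)=0$, there is a periodic $f$ with $f'(t)=\operatorname{Im}g(e^{it})$. Then
$$f'(t)=|g(e^{it})|\sin\psi(t),\qquad(K*f)'(\theta)=|g(\rho e^{i\theta})|\sin\Psi(\theta). \tag{12}$$
By Lemma 1, every regular $f$ with $k=1$ arises in this way, with $\psi$ taking each multiple of $\pi$ exactly once.

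Let $s(t)=2\pi\lfloor t/2\pi\rfloor$ and $A(\theta)=2\pi\int_\theta^\pi K$. For $\psi=s$ we have $\Psi'=2\pi K$ and $\Psi(\pi)=0$. Therefore
$$\psi=s+a\quad\text{implies}\quad\Psi=K*a-A. \tag{13}$$

We need three lemmas. Say that a holomorphic function $G$ on $S$ is *of size $M$ at $x$* if $|G|\le Me^u$ for a harmonic $u\ge0$ with $u(x)\le C$. Sizes add under sums and multiply under products of boundedly many functions. If $\operatorname{Re}(e^{i\vartheta}G)\ge0$ and $|G(x)|\le CM$, then $G$ is of size $M$ at $x$: take $u=\log|1+e^{i\vartheta}G/M|$. For real $t$, Harnack's inequality gives $u(t)\le u(x)e^{\lambda|t-x|}$.

**Lemma 4**
*Let $a\ge0$ be bounded and periodic, and let $x$ be real. Then $K*a-K*a(x)$ is of size*
$$H(a,x):=\int a(t)K(x-t)\langle x-t\rangle^{-1/2}dt$$
*at $x$.*

PROOF. On $\mathbb R$, put $\mu(dt)=a(x+ht)\,dt/\{\pi(1+t^2)\}$ and $\hat\mu(w)=\int\mu(dt)/(t-w)$. Take imaginary parts in
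$$\frac{1+t^2}{t-w}=\frac{1+w^2}{t-w}+t+w.$$
By (4) and analytic continuation,
$$K*a(x+h\zeta)-K*a(x)=\frac1{2i}\Big[(1+w^2)\hat\mu(w)\Big]_{w=\zeta-i}^{w=\zeta+i}.$$
Each of $\zeta\pm i$ and $\hat\mu(\zeta\pm i)$ has imaginary part of one sign, and $|\hat\mu(\pm i)|\le CH(a,x)$. ∎

**Lemma 5**
*There is an absolute $R_0$ with the following property. Let $J$ be an arc, $w(v)=K(v)\big(1-\sqrt{R_0h/\|v\|}\big)_+\mathbf 1_J(v)$ and $m=\int w$. Then*
$$(1+m)K(t)-K*w(t)\ge K(t)\langle t\rangle^{-1/2}.$$

PROOF. We bound $\Delta(t)=\int w(v)\{K(t-v)-K(t)\}\,dv$. If $\|t\|\le R_0h/2$, then $\|t-v\|\ge\|t\|$ on the support of $w$, so $\Delta(t)\le0$.

Let $\|t\|>R_0h/2$, and let $W$ be $w$ without the indicator. By (5), with constants independent of $R_0$,
$$W(v)\le W(t)+CK(t)(\|v-t\|/\|t\|)^{1/2}\quad\text{if }\|v-t\|\le\|t\|/2,$$
$$|K(t-v)-K(t)|\le CK(t)(\|v\|/\|t\|)^{1/2}\quad\text{otherwise}.$$
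Integrating with the last bound in (5) gives $\Delta(t)\le W(t)+CK(t)(h/\|t\|)^{1/2}$. Since $K(t)-W(t)\ge K(t)\{R_0h/(2\|t\|)\}^{1/2}$, any large $R_0$ works. ∎

**Lemma 6**
*Let $\gamma=\pi-d$ with $0\le d\le hL$, and let $h\le\alpha\le1$. Then $A(\gamma)=hd/2+O(h^2)$ and*
$$\int_\alpha^\gamma\{A(t)-A(\gamma)\}K(\gamma-t)\,dt=\frac{h^2}{2\pi}\log\frac1{h\alpha}+O(h^2). \tag{14}$$
*Formula (14) remains true if the integrand is multiplied by $\big(1-\sqrt{R_0h/(\gamma-t)}\big)_+$.*

PROOF. By (4), $K(t)=h\{4\pi\sin^2(t/2)\}^{-1}\{1+O(h^2/t^2)\}$ for $h\le t\le\pi$. This gives the value of $A(\gamma)$. For $t\in[\alpha,1]$ it gives
$$A(t)-A(\gamma)=\frac{2h}t+O\Big(h+\frac{h^3}{t^3}\Big),\qquad K(\gamma-t)=\frac h{4\pi}\{1+O(t^2+d^2)\}.$$
This range contributes $(h^2/2\pi)\log(1/\alpha)+O(h^2)$. For $t\in[1,\gamma]$ and $v=\gamma-t$,
$$A(t)-A(\gamma)=\frac{hv}2\{1+O(v^2+d^2+h^2)\},\qquad K(v)=\frac h{\pi(h^2+v^2)}+O(h).$$
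This range contributes $h^2L/(2\pi)+O(h^2)$. The extra factor changes the integral by at most
$$Ch^{5/2}L+Ch^2\int_0^\infty\frac{\sqrt{hv}}{h^2+v^2}\,dv=O(h^2).\qquad∎$$

Now let $f$ be regular with $k=1$. By (12), the critical points of $K*f$ correspond to the real solutions of $\Psi=0$ and of $\Psi=\pi$. Replacing $\psi$ by $\psi-\pi$ reduces the second equation to the first.

Translate so that $\psi(0)=0$. Then $t\psi(t)\ge0$ and $\psi=s+a$ with $0\le a\le2\pi$. By (13), $\Psi>0$ on $(\pi,\infty)$. In view of the symmetry $\psi(t)\mapsto-\psi(-t)$, it suffices to count the zeros $\theta_j$ of $\Psi$ in $[0,\pi]$. Since $A(z)=-z+K*(t-s(t))(z)$, Lemma 4 shows that
$$A\text{ and }\Psi\text{ are of size }1\text{ at every }x\in[-1,4]. \tag{15}$$

*Step 1: the zeros near the two ends.* We claim that
$$\sum_je^{-\lambda\theta_j}\le C,\qquad\sum_je^{-\lambda(\pi-\theta_j)}\le CL. \tag{16}$$
The second bound follows from (8), (15) and $\Psi(\pi+h)\ge-A(\pi+h)\ge ch^2$.

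For the first, note that $\Psi(hx)=\pi^{-1}\int_{\mathbb R}\psi(ht)\{1+(t-x)^2\}^{-1}dt$, taken as a symmetric limit. Put $Y(t)=t^3/4+1/t$ and $\mu(dt)=\psi(ht)\,dt/\{\pi Y(t)\}$. This measure is positive and has mass $M=\Psi(h)-\Psi(-h)$. We have
$$\frac{Y(t)}{t-w}=\frac{Y(w)}{t-w}+\frac{t^2+tw+w^2}4-\frac1{tw}.$$
Taking imaginary parts and continuing analytically, we obtain constants $c_1,c_2$ with
$$\Psi(h\zeta)=\frac1{2i}\Big[Y(w)\hat\mu(w)\Big]_{w=\zeta-i}^{w=\zeta+i}+\frac{M\zeta}2+c_1+\frac{c_2}{1+\zeta^2}.$$

Let $M^*=\max_{x\in\{0,\pm h\}}|\Psi(x)|$, so that $M^*\ge M/2>0$. Evaluation at $\zeta=0$ and $\zeta=1$ gives $|c_1|+|c_2|\le CM^*$. The functions $\zeta\pm i$, $1/(\zeta\pm i)$ and $\hat\mu(\zeta\pm i)/M$ are of size $1$ at $0$. Hence $\Psi$ is of size $M^*$ at $0$. Applying (8) at the point where $M^*$ is attained proves (16).

By (16), at most $Ce^\lambda+CLe^{\lambda(\pi-2)}$ zeros lie outside $[1,2]$. This is negligible compared with $\sqrt h\,e^{\lambda\pi/2}$. From now on, sums run over the $Z$ zeros in $[1,2]$, and we may assume $Z\ge\sqrt h\,e^{\lambda\pi/2}$.

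Define $\alpha$ and $\beta$ by $e^{-\lambda\alpha}=\sum_je^{-\lambda\theta_j}$ and $e^{\lambda\beta}=\sum_je^{\lambda\theta_j}$. The Cauchy–Schwarz inequality gives
$$Z^2\le e^{\lambda(\beta-\alpha)}. \tag{17}$$
With (16), this yields $-Ch\le\alpha\le ChL$. The sum $\sum_je^{-\lambda|t-\theta_j|}$ equals $e^{\lambda(t-\alpha)}$ for $t\le1$ and $e^{\lambda(\beta-t)}$ for $t\ge2$. On $[1,2]$ it is at least $Ze^{-\lambda}$.

*Step 2: the logarithmic correction.* Put $\alpha'=h+\max(\alpha,0)$ and
$$x_1=\pi-\frac h\pi\log\frac1{h\alpha'}+Dh,$$
where $D$ is a large absolute constant. The other constants in this step do not depend on $D$. We show that $\beta\le x_1+Dh$.

Take $w$ and $m$ from Lemma 5 with $J=[0,x_1-\alpha']$. Put $H=H(a,x_1)$ and
$$\Omega=(1+m)\Psi(x_1)-\int_Jw(v)\Psi(x_1-v)\,dv.$$
Insert (13). The part containing $a$ is at least $H$, by Lemma 5. The part containing $A$ equals $Dh^2/2+O(h^2)$, by Lemma 6. Thus
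$$\Omega\ge H+(D/2-C)h^2. \tag{18}$$

Next, $A-A(x_1)$ is of size $h^2$ at $x_1$. To see this, put $\chi(z)=\cosh((z-x_1)/h)$, which has positive real part in $S$. If $|\operatorname{Re}z-x_1|\le1$, then
$$|A(z)-A(x_1)|\le Ch|z-x_1|\le Ch^2|\chi(z)|.$$
Otherwise $h^2|\chi(z)|\ge c$, and (15) applies. By Lemma 4, it follows that $\Psi$ is of size $M_1=H+h^2+|\Psi(x_1)|$ at $x_1$.

Suppose that $\beta>x_1+Dh$. For $2\le t\le x_1$ and large $D$, (8) and Harnack's inequality give
$$|\Psi(t)|\le M_1\exp\{(C-2e^{\pi D/2})e^{\lambda(x_1-t)}\}\le M_1/10.$$
Taking $t=x_1$ first, we conclude that $|\Psi|\le(H+h^2)/9$ on $[2,x_1]$. By (8) and (15),
$$\int_{\alpha'}^2|\Psi|\le C\int_\alpha^\infty\exp(-2e^{\lambda(t-\alpha)})\,dt+C\exp(-2Ze^{-\lambda})\le Ch.$$
Also $w(x_1-t)\le Ch$ for $t\in[\alpha',2]$. Since $m\le1$, we obtain $\Omega\le H/3+Ch^2$. This contradicts (18) when $D$ is large.

*Step 3.* Since $\alpha\ge-Ch$, Step 2 gives
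$$\beta-\alpha\le\pi-\frac{2hL}\pi+\frac h\pi\log\frac{\alpha'}h-\alpha+2Dh\le\pi-\frac{2hL}\pi+Ch.$$
By (17), $Z\le C\sqrt h\,e^{\lambda\pi/2}=C\sqrt h\,e^{\pi^2/(4h)}$. ∎

### 5.4. Appendix-D

PROOF OF THEOREM 3 (LOWER BOUND). We construct a smooth $\psi$ that passes through each multiple of $\pi$ once and transversally, and whose $\Psi$ has a zero of high order. Let $h$ be small, and put
$$\gamma=\pi-\frac{2hL}\pi,\qquad\sigma(t)=h^{1/2}\langle t-\gamma\rangle^{1/2}\langle t\rangle^{-3/2}.$$
Then $hK\le C\sigma$, $|\sigma'|\le C\sigma/h$ and $\sigma(t)\le\langle t-x\rangle^2\sigma(x)$. Using $\langle x\rangle\le\langle t\rangle+\langle x-t\rangle$ and (5), we also obtain
$$K(x-t)\sigma(t)\le Ch^{-1}\sigma(x)\{\langle x-t\rangle^{-3/2}+\langle t\rangle^{-3/2}\}. \tag{19}$$
In particular, $K*\sigma\le C\sigma$.

*Step 1: an approximate solution of $K*a=A$.* Let $a_1$ be periodic, equal to $A-A(\gamma)$ on $[0,\gamma]$ and to $0$ on $(\gamma,2\pi)$. We claim that
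$$|K*a_1-A|\le C\sigma\quad\text{on }[0,\gamma]. \tag{20}$$
Write $r_i=K*a_i-a_i$. Then $K*a_1-A=r_1-A(\gamma)$ on $[0,\gamma]$. Lemma 6 gives $r_1(\gamma)=A(\gamma)+O(h^2)$, since the range $[0,h]$ contributes $O(h^2)$. It therefore suffices to show that $r_1(x)-r_1(\gamma)=O(\sigma(x))$.

Let $a_2(t)=t\,a_1(1)$ on $[0,1]$ and $a_2=a_1$ on $[1,2\pi)$. This function has Lipschitz constant $Ch$, so
$$|r_2(x)-r_2(\gamma)|\le Ch\int K(v)\min(\|v\|,\gamma-x)\,dv\le Ch^{3/2}(\gamma-x)^{1/2}\le C\sigma(x).$$

The remainder $a_3=a_1-a_2$ is supported in $[0,1]$, with $|a_3|\le C/\langle t\rangle$ and $|a_3'|\le Ch/t^2$ for $t>0$. On $[2,\gamma]$ we have $|r_3|+|r_3'|\le Ch^2L\le Ch^{3/2}$, which settles that range.

On $[0,2]$ we have $\sigma(x)\asymp\langle x\rangle^{-3/2}$, so we need $|r_3(x)|\le C\langle x\rangle^{-3/2}$. This is clear for $x\le h$. For $x>h$, split $\int K(x-t)|a_3(t)-a_3(x)|\,dt$ at $\|t-x\|=x/2$. The near part is $O((h/x)^{3/2})$ by (5). The far part is at most
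$$C\Big(\frac hx\Big)^2+C\int_0^\infty\frac h{(x+t)^2}\Big(\frac ht\Big)^{1/2}dt\le C\Big(\frac hx\Big)^{3/2}.$$
This proves (20).

*Step 2: a smooth starting function.* Let $a_0=1$ for $\|t\|\le3h$, and $a_0=a_1+\sigma$ elsewhere. Since $A(3h)\le2/3$ and $\sigma\le1/4$ for $\|t\|>3h$, we have $c\sigma\le a_0\le1$. Also $|a_0-a_1|\le C\sigma$.

Fix a smooth even probability density $\eta$ that is positive exactly on $(-1,1)$. With $\eta_h=h^{-1}\eta(\cdot/h)$ and convolution on the line, put
$$\psi_0=\eta_h*(s+a_0),\qquad\Psi_0=\eta_h*(K*a_0-A).$$
On $[0,\gamma]$ we have $a_1(t)\ge ch(\gamma-t)/(h+t)$. Consequently, for $r\ge4$,
$$c\sigma\le\psi_0\le1\ \text{on }[h,2\pi-h],\qquad\psi_0\ge c\sqrt r\,\sigma\ \text{on }[rh,\gamma-rh]. \tag{21}$$
For $|x|\le1$, $\psi_0(hx)=1-2\pi\int_x^1\eta$. This fixed function crosses $-\pi$ and $0$ once each, transversally, and meets no other multiple of $\pi$.

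A Cauchy integral of a smooth compactly supported function is smooth up to the real axis. By (4), $\eta_h*K$ is therefore smooth on $\bar S$, with $|\eta_h*K(x+iy)|\le CK(x)$. The measure $|d(s+a_0)|$ is at most $Ch^{-1}\sigma\,dt$, apart from bounded atoms at $0$ and $\pm3h$ modulo $2\pi$. Hence $|\Psi_0'(x+iy)|\le C\sigma(x)/h$ on $\bar S$.

By (19) and (20), $|\Psi_0|\le C\sigma$ on $[h,\gamma-h]$. Integrating the derivative gives
$$|\Psi_0(x+iy)|\le C\sigma(x)\{1+\operatorname{dist}(x,[0,\gamma])/h\}^3\quad\text{on }\bar S. \tag{22}$$

*Step 3: a zero of high order.* Let $R$ be a large absolute constant; the other constants below do not depend on it. Put
$$N=\lfloor e^{\lambda(\gamma/2-Rh)}\rfloor\ge\tfrac12e^{-\pi R/2}\sqrt h\,e^{\pi^2/(4h)},$$
$$P(z)=T(z-\gamma/2)^N,\qquad Q(z)=\prod_{j\ne0}P(z-2\pi j),\qquad\varphi=\frac{(1-P)Q}{1-(1-P)(1-Q)}.$$
By (7), at each point of $\bar S$ one of $|1-P|$ and $|1-Q|$ is at most $CNe^{-\lambda\pi}$, and both are at most $2$. So the denominator has modulus at least $1/2$.

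The function $1-\varphi$ is $P$ divided by this denominator, and it vanishes to order $2N$ at $\gamma/2$. The function $\varphi$ vanishes to order $2N$ at $\gamma/2+2\pi j$ for every $j\ne0$. Define the periodic function
$$E(z)=\sum_j(\Psi_0\varphi)(z+2\pi j).$$
Then $\Psi=\Psi_0-E$ vanishes to order at least $2N$ at $\gamma/2$. By (6), it corresponds to $\psi=\psi_0-E^\sharp$.

*Step 4: the correction creates no new crossings.* Put $p(x)=\min(x,\gamma-x)$. By (7),
$$|\varphi(x+iy)|\le C\min(1,e^{\lambda(p(x)-Rh)})\quad\text{on }\bar S.$$
Differentiating $P$ and $Q$ gives the same bound for $h|\varphi'|$ when $\|x\|\le h$. The series for $E$ converges on $\bar S$ with all its derivatives. Since $\lambda h>1$, (22) gives
$$|E(x+iy)|\le C\sigma(x)\min(1,e^{p(x)/h-R})\qquad(|x-\gamma/2|\le\pi,\ |y|\le h).$$
The same bound holds for $h|E'|$ when $|x|\le h$. By (19), $|E^\sharp|\le C\sigma$ everywhere.

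In the period $|x-\gamma/2|\le\pi$, suppose that $p(x)\le Rh/4$. The points $t$ with $p(t)\le Rh/2$ contribute at most $Ce^{-R/2}\sigma(x)$ to $K*|E|(x)$. All other $t$ satisfy $\|t\|\ge Rh/2$ and $\|x-t\|\ge Rh/4$. By (19), they contribute at most $CR^{-1/2}\sigma(x)$. Thus $|E^\sharp(x)|\le CR^{-1/2}\sigma(x)$ at such $x$.

Together with (21) and $|K'|\le CK/h$, these estimates give
$$|E^\sharp|\le CR^{-1/2}\psi_0\ \text{on }[h,2\pi-h],\qquad|E^\sharp|+h|(E^\sharp)'|\le CR^{-1/2}\ \text{on }[-h,h].$$
For large $R$, the function $\psi$ therefore takes each multiple of $\pi$ once and transversally.

This property persists when Lemma 2 is applied to $\Psi$ and $P_\varepsilon^\sharp$ is added to $\psi$. The function $f$ in (12) is then unimodal, and $(K*f)'$ alternates in sign at $2N$ points. Hence $M_{\rm WC}(1,\rho)\ge N$. ∎

### 5.5. Appendix-E

PROOF OF THEOREM 1.

*Upper bound.* Let $f$ be regular and write $g=Bq^{5k}=\sum_{m\ge1}g_mz^m$. Normalize so that $\max_{|z|=1/2}|g|=1$. Then $|g_m|\le2^m$.

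On $|z|\le1/2$, $|q|$ changes by a bounded factor. The mean of $\log|B|$ on $|z|=1/8$ is at least $-k\log8$. Hence $\sum_m|g_m|8^{-m}\ge e^{-Ck}$. Discarding a geometric tail, we find $j\le Ck$ with $|g_j|\ge e^{-Ck}$.

Let $\gamma_m=I_m(\kappa)/I_0(\kappa)$. On the real line,
$$F:=(K_\kappa^{\rm VM}*f)'=\sum_m\gamma_m\operatorname{Im}(g_me^{im\theta}).$$
Put $\Gamma=\max_m\gamma_m|g_m|$, so that $\Gamma\le2\max_{\mathbb R}|F|$. The power series of $I_m$ gives $\gamma_{m+1}\le\kappa\gamma_m/(2m+2)$, and hence $\gamma_{j+r}\le\gamma_j(\kappa/2)^r/r!$. For $|\operatorname{Im}z|\le1$,
$$|F(z)|\le j\Gamma e^j+\gamma_j(2e)^je^{e\kappa}\le\Gamma e^{C(k+\kappa)}.$$
Apply Lemma 3 with $h=1$ at a real maximum of $|F|$. It gives at most $C(k+\kappa)$ zeros in a period.

*Lower bound.* Since $M_{\rm VM}\ge k$, it suffices to show that $M_{\rm VM}(1,\kappa)\ge c\kappa$ for large $\kappa$. Put $\beta=1/20$, $d=\beta/12$ and
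$$w(\xi)=\frac1{2\pi}\int_{\mathbb R}e^{-\kappa\cosh u+i\xi u}du=\frac1\pi\mathsf K_{i\xi}(\kappa),$$
where $\mathsf K$ is the modified Bessel function of the second kind.

The function $y(s)=\mathsf K_{i\xi}(e^s)$ solves $y''=(e^{2s}-\xi^2)y$, is positive for large $s$, and tends to $0$. Convexity excludes a last zero with $e^s\ge|\xi|$. Thus $w(\xi)>0$ for $|\xi|\le\kappa$.

Shifting the line of integration gives $|w(\xi)|\le Ce^{-\kappa\cos\beta-\beta|\xi|}$. Fourier inversion and analytic continuation give the classical formula $\int_{\mathbb R}w(\xi)e^{\xi\theta}d\xi=e^{-\kappa\cos\theta}$ for $|\theta|<\beta$. Therefore
$$\int_{|\xi|\le\beta\kappa}w(\xi)e^{\xi\theta}d\xi=e^{-\kappa\cos\theta}\{1+O(e^{-\beta^2\kappa/4})\},\qquad|\theta|\le3d. \tag{23}$$

For complex $|\zeta|\le1/10$, define
$$J(\zeta)=\int_{-\pi/2}^{\pi/2}e^{\kappa(\cos s-\zeta s)}ds,\qquad\Lambda(\zeta)=\sqrt{1-\zeta^2}+\zeta\arcsin\zeta.$$
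Shift the path by $-\arcsin\zeta$. The two end segments contribute $O(e^{\kappa/2})$. On the shifted path, the exponent is $\kappa$ times
$$\Lambda(\zeta)+\sqrt{1-\zeta^2}\,(\cos s-1)+\zeta(\sin s-s).$$
The last two terms together have real part at most $-s^2/4$. Substituting $s=v/\sqrt\kappa$ and using dominated convergence, we obtain $|J(\zeta)|\asymp\kappa^{-1/2}e^{\kappa\operatorname{Re}\Lambda(\zeta)}$ uniformly. Here $\operatorname{Re}\Lambda\ge0.98$ and $|\Lambda'|\le1$. A change of variable then gives, for $|\theta|\le3d$,
$$\frac1{J(\zeta)}\int_{-\pi/2}^{\pi/2}e^{\kappa\cos(\theta-t)+\kappa\zeta t}dt=e^{\kappa\zeta\theta}\{1+O(e^{-\kappa/3})\}. \tag{24}$$

For a fixed $0<\varepsilon\le\beta$ and $|t|\le\pi/2$, put
$$\mu(t)=\int_{|\xi|\le\beta\kappa}w(\xi)e^{\xi t}\Big\{\frac1{J(\xi/\kappa)}+e^{-2\varepsilon\kappa}\operatorname{Re}\frac{e^{i\varepsilon\kappa t}}{J(\xi/\kappa+i\varepsilon)}\Big\}d\xi.$$
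Put $\mu=0$ on the rest of the circle. For large $\kappa$, the estimate for $J$ and (23) show that $\mu\ge0$ and $\int\mu<1$. The signed measure
$$\nu=\mu(t)\,dt-\delta_\pi+\Big(1-\int\mu\Big)\delta_{\pi+2d}$$
has mass zero, and its negative part is one isolated atom.

For $\theta\in[2d,3d]$ we have $\cos(\theta-2d)-\cos\theta\ge\cos d-\cos2d>0$. Hence (23) and (24) give
$$\int e^{\kappa\cos(\theta-t)}\nu(dt)=e^{-\kappa\cos\theta}\{e^{-2\varepsilon\kappa}\cos(\varepsilon\kappa\theta)+O(e^{-c_0\kappa})\},$$
where $c_0>0$ does not depend on $\varepsilon$. For $\varepsilon=\min(\beta,c_0/4)$, this function changes sign at least $c\kappa$ times on $[2d,3d]$.

Finally, convolve $\nu$ with a sufficiently narrow smooth bump. These sign changes persist, and the smoothed measure is the derivative of a smooth unimodal function. ∎

### 5.6. Appendix-F

PROOF OF COROLLARY 1. Put $\rho=\rho_2/\rho_1$. The identity $\hat f_{\rho_2}=K_\rho*\hat f_{\rho_1}$ gives the upper bound.

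By (9), $M_{\rm WC}(k,\rho)$ is finite. By Lemma 1, it is attained by a regular $f$, and approximation in $C^2$ lets us take $f$ to be a trigonometric polynomial. Then $f=K_{\rho_1}*f_1$ for a trigonometric polynomial $f_1$. After adding a constant and rescaling, $f_1$ is a density.

For a random sample from $f_1$, the estimates $\hat f_{\rho_1}$ and $\hat f_{\rho_2}$ converge almost surely in $C^2$ to $f$ and $K_\rho*f$. The critical points of $f$ are nondegenerate. For all large $n$, the first estimate therefore has at most $k$ modes and the second has at least $M_{\rm WC}(k,\rho)$. ∎
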